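# Attractiveness Levels at Given Locations in the Binary $(r|X_p)$-Medianoid Problem: a Faster Algorithm and a Matching Lower Bound for Seven-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suárez-Vega, Santos-Peñate and Dorta-González (2004) showed that, under binary preferences, the attractiveness levels of $r$ facilities with given locations on an $n$-node network can be chosen by evaluating the profit of at most $(n+1)^r$ tuples. This paper determines how far that number can be reduced by *seven-point methods*. These methods see the demand only through profit evaluations, and each of their bounding or dominance arguments involves at most seven tuples. For every fixed $r\ge3$, networks are constructed on which every such method needs $\Omega(n^{(r-1)/2})$ evaluations. No complexity hypothesis is used. A method of this class is then given which needs $O(n^{(r-1)/2}\log^5n)$ evaluations on every network. Once the distances are known, it runs in $O(n^{(r-1)/2}\log^{r+5}n)$ time. This improves the $O(n^{r/2})$ bound obtainable from computational geometry and is near-linear for three facilities. For unrestricted algorithms, a reduction from the minimum-weight $(r-1)$-clique problem is proved.

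**Key Words:** Competitive location, medianoid, attractiveness, lower bounds, Monge matrices.

**AMS subject classification:** 90B85, 68Q25.

## 1 Introduction

In the $(r|X_p)$-medianoid problem of Hakimi (1983), a firm opens $r$ facilities on a network where $p$ competitors already operate. Following Huff (1964), many later models let customers weigh distance against quality. Quality is a decision variable in the discrete model of Eiselt and Laporte (1989) and in the planar model of Plastria and Carrizosa (2004).

Suárez-Vega, Santos-Peñate and Dorta-González (2004) studied the network case, with the attraction function

$$a_{vj}=\frac{a_j}{f_v(d(v,y_j))}.$$

Their heuristics repeatedly solve the *attractiveness problem*, in which the locations $y_j$ are given and the levels $a_j$ are sought. For binary preferences and $n$ nodes, their proposition 3.1 reduces this problem to the evaluation of at most $(n+1)^r$ tuples. They also give a branch and bound procedure, which is much faster than enumeration on their larger test networks with $r=3$.

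A better worst-case bound can be read off from computational geometry. The tuples that fail to capture a given node form an orthant, and the cost of a facility is a sum of weighted half-spaces. The attractiveness problem is therefore a weighted depth problem for $O(n)$ boxes in dimension $r$, which the algorithm of Chan (2013) solves in $O(n^{r/2})$ time for fixed $r\ge3$. No better bound seems to be available in the literature. Reductions from clique problems to problems on boxes were given by Chan (2010) and by Backurs, Dikkala and Tzamos (2016). They do not apply directly here, since they use boxes that bound a coordinate from both sides.

This paper proves three results for binary preferences, given locations and fixed $r\ge3$.

1. Every seven-point method (definition 2.2) needs $\Omega(n^{(r-1)/2})$ evaluations in the worst case (proposition 3.3). The class contains the enumeration and, when its tolerances are small, the branch and bound procedure mentioned above.
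2. A method of this class needs only $O(n^{(r-1)/2}\log^5n)$ evaluations. Given the distances, it runs in $O(n^{(r-1)/2}\log^{r+5}n)$ time (proposition 4.5).
3. For $r\ge4$, any algorithm with a smaller exponent would beat exhaustive search for the minimum-weight $(r-1)$-clique problem (proposition 5.1).

The algorithm draws on several known ideas.

- Its basic tool is the monotonicity of optimal decisions studied by Topkis (1978).
- The partition in section 4.2 is that of Overmars and Yap (1991).
- Section 4.1 combines the binary trees used for static Monge matrices by Kaplan, Mozes, Nussbaum and Sharir (2017) with the idea, due to Overmars and van Leeuwen (1981), of keeping one crossing point per tree node. Row updates in such trees appear in Lahn and Raghvendra (2018). Here whole quadrants must be updated.
- The staircase recursion in section 4.3 is modelled on the multiplication of core-sparse Monge matrices by Gawrychowski, Gorbachev and Kociumaka (2024). Matrices with few violations of the Monge inequalities, which arise in the same section, are also studied by Chen (2026).

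Section 2 states the model and defines the class of methods. Section 3 contains the lower bound and section 4 the algorithm. Unrestricted algorithms are considered in section 5, and section 6 lists some open questions.

## 2 The model

Let $N(V,E)$ be a network with $n=|V|$ nodes, shortest path distance $d$ and demands $w(v)\ge0$. The existing facilities lie at $x_1,\dots,x_p$ and have attractiveness $b_1,\dots,b_p$. The new ones lie at given points $y_1,\dots,y_r$, and their levels $a_j\in[I,S]$ are to be chosen. Put

$$G_v=\max_i\frac{b_i}{f_v(d(v,x_i))},\qquad \tau_{vj}=G_v\,f_v(d(v,y_j)).$$

Ties favour the existing firm, so $v$ is captured exactly when $a_j>\tau_{vj}$ for some $j$. With attractiveness cost $F$, the profit is

$$W(a)=\sum_{v:\ a_j>\tau_{vj}\text{ for some }j}w(v)-\sum_{j=1}^rF(a_j).$$

**Assumption 2.1.** The functions $f_v$ are positive, $0<I<S$, and $F$ is continuous and non-decreasing on $[I,S]$.

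**Assumption 2.2.** The number $r\ge3$ is fixed, and implied constants may depend on it. Running times count arithmetic operations and comparisons. The thresholds $\tau_{vj}$ and the required values of $F$ are given.

Let $\theta_{j1}<\dots<\theta_{jn_j}$ be the distinct thresholds of facility $j$ in $[I,S)$, and let $\theta_{j0}=I$. Define $Z_j=\{0,\dots,n_j\}$ and $g_j(\alpha)=F(\theta_{j\alpha})$. The elements of $Z=Z_1\times\dots\times Z_r$ are called *tuples*. Put

$$\pi_j(v)=\begin{cases}0&\text{if }\tau_{vj}<I,\\ \alpha&\text{if }\tau_{vj}=\theta_{j\alpha},\ \alpha\ge1,\\ n_j+1&\text{if }\tau_{vj}\ge S.\end{cases}$$

Writing $[\,\cdot\,]$ for the indicator of a condition, let

$$h_w(z)=\sum_{j=1}^rg_j(z_j)-\sum_{v\in V}w(v)\Big(1-\prod_{j=1}^r[z_j<\pi_j(v)]\Big).\tag{2.1}$$

The following restates proposition 3.1 of Suárez-Vega et al. (2004).

**Proposition 2.1.** *The supremum of $W$ is $-\min_Zh_w$, and a minimizer of $h_w$ gives an $\varepsilon$-optimal solution for every $\varepsilon>0$.*

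*Proof.* Let $z_j(a)$ be the number of indices $\alpha\ge1$ with $\theta_{j\alpha}<a_j$. Then $a_j>\tau_{vj}$ if and only if $z_j(a)\ge\pi_j(v)$. Also $F(a_j)\ge g_j(z_j(a))$, so $W(a)\le-h_w(z(a))$.

Conversely, given $z$, take $a_j=I$ if $z_j=0$ and $a_j=\theta_{jz_j}+\delta$ otherwise. For small $\delta>0$ one has $z(a)=z$, and $W(a)\to-h_w(z)$ as $\delta\to0$. □

**Definition 2.1.** A function $h:Z\to\mathbb R$ is *$m$-consistent* if, on each set of at most $m$ tuples, it coincides with $h_w$ for some $w\ge0$. The vector $w$ may depend on the set.

**Definition 2.2.** An *$m$-point method* is an algorithm that receives all the data except the demands, may evaluate a function $h$ at tuples of its choice, and returns a minimizer of $h$ whenever $h$ is $m$-consistent. Its other computations are unrestricted.

A property that holds for every $h_w$ and involves at most $m$ tuples also holds for every $m$-consistent function. Hence an evaluation-based algorithm is an $m$-point method if its correctness follows from such properties, however many of them are chained together. An $m$-point method is also an $m'$-point method for $m'\ge m$.

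Enumeration needs no property at all. The branch and bound procedure of Suárez-Vega et al. bounds the profit on a box by the revenue at its upper corner minus the cost at its lower corner. This uses only the monotonicity of revenue, which is a property of pairs of tuples. Apart from its stopping tolerances, it is thus a two-point method.

Let $z|_jc$ denote $z$ with coordinate $j$ replaced by $c$. For $c<c'$, (2.1) gives

$$h_w(z|_jc')-h_w(z|_jc)=g_j(c')-g_j(c)-\sum_{v:\ c<\pi_j(v)\le c'}w(v)\prod_{i\ne j}[z_i<\pi_i(v)].\tag{2.2}$$

**Proposition 2.2.** *Let $h$ be 4-consistent and $c<c'$. The increment $h(z|_jc')-h(z|_jc)$ has the following properties.*

*(M) It is non-decreasing in the other coordinates of $z$.*

*(C) It is the same at $z$ and $z'$ if $[z_i<\pi_i(v)]=[z'_i<\pi_i(v)]$ for all $i\neq j$ and all $v$ with $c<\pi_j(v)\le c'$.*

*Proof.* Each assertion compares four values, and holds for every $h_w$ by (2.2). □

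The *mixed difference* of a function $\phi$ of two integers at $(\alpha,\beta)$ is

$$\phi(\alpha,\beta)-\phi(\alpha-1,\beta)-\phi(\alpha,\beta-1)+\phi(\alpha-1,\beta-1).$$

## 3 A lower bound on the number of evaluations

Let $q\ge2$, $k=r-1$ and $T=k(q-1)$. Put $n_1=\dots=n_k=q-1$, $n_r=T$ and $\theta_\alpha=2+\alpha/(T+1)$. Take $[I,S]=[2,3]$, $f_v(d)=1+d$ for all $v$, and any continuous, strictly increasing cost $F$. There is one existing facility, at $x_1$, with attractiveness 2.

The network $N_q$ has the nodes $x_1,y_1,\dots,y_r$ and the following *customer nodes*:

- for each $i$ and $1\le\alpha\le n_i$, a node $v_{i\alpha}$, joined to $y_i$ by an edge of length $\theta_\alpha-1$;
- for each $i<j$, $1\le\alpha\le n_i$ and $1\le\beta\le n_j$, a node $v_{i\alpha,j\beta}$, joined to $y_i$ and $y_j$ by edges of lengths $\theta_\alpha-1$ and $\theta_\beta-1$.

In addition, $x_1$ is joined to every other node by an edge of length 1. The number of nodes satisfies $n\le2r^2q^2$.

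All lengths lie in $[1,2)$. Therefore every edge is a shortest path, and distinct non-adjacent nodes are at distance at least 2. For $v\ne x_1$ this gives $G_v=1$ and $\tau_{vj}=1+d(v,y_j)$. Hence $y_j$ is always captured, and a customer node can be captured only by an adjacent facility, with threshold $\theta_\alpha$ or $\theta_\beta$. The node $x_1$ has thresholds equal to 4 and is never captured.

So $Z_j=\{0,\dots,n_j\}$. With $\gamma_\alpha=F(\theta_\alpha)-F(\theta_{\alpha-1})>0$, formula (2.1) becomes

$$\begin{aligned}h_w(z)={}&\sum_jF(\theta_{n_j})-\sum_{v\ne x_1}w(v)+\sum_{i,\alpha}\big(w(v_{i\alpha})-\gamma_\alpha\big)[z_i<\alpha]\\&+\sum_{i<j}\sum_{\alpha,\beta}w(v_{i\alpha,j\beta})\,[z_i<\alpha][z_j<\beta].\end{aligned}\tag{3.1}$$

Let $\mathcal P$ be the space spanned by the functions on $Z$ that depend on at most two coordinates.

**Proposition 3.1.** *Let $P\in\mathcal P$.*

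*(i) There is a real vector $\omega$ such that $h_{w+\omega}=h_w+P$ for all $w$.*

*(ii) If all mixed differences of $P$, in every pair of coordinates, are positive, there are $\lambda>0$ and a strictly positive demand vector $w$ such that $h_w-\lambda P$ is constant.*

*Proof.* The functions $1$, $[z_i<\alpha]$ and $[z_i<\alpha][z_j<\beta]$ form a basis of $\mathcal P$. Let $P_{i\alpha}$ and $P_{i\alpha,j\beta}$ be the coefficients of the non-constant ones in $P$. Then $P_{i\alpha,j\beta}$ is the mixed difference of $P$ at $(\alpha,\beta)$ in coordinates $i,j$.

For (i), put $\omega(v_{i\alpha})=P_{i\alpha}$ and $\omega(v_{i\alpha,j\beta})=P_{i\alpha,j\beta}$, and adjust the constant term of (3.1) through $\omega(y_1)$.

For (ii), put $w(v_{i\alpha})=\gamma_\alpha+\lambda P_{i\alpha}$ and $w(v_{i\alpha,j\beta})=\lambda P_{i\alpha,j\beta}$, and give demand 1 to the other nodes. These demands are positive for small $\lambda>0$. □

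The next fact is a version of the classical bound on the size of null designs (Frankl and Pach (1983)).

**Proposition 3.2.** *Every real function on a set of at most seven tuples is the restriction of an element of $\mathcal P$.*

*Proof.* Say that $\mu:Z\to\mathbb R$ has strength $e$ if it is orthogonal to every function of at most $e$ coordinates. A non-zero $\mu$ of strength $e$ has at least $2^{e+1}$ points in its support, as the following induction shows.

For $e=0$ the values of $\mu$ sum to zero, so there are at least two points. For $e\ge1$, two points of the support differ in some coordinate $j$. Thus $\mu(z)[z_j=c]$ is non-zero for two values of $c$. These two functions have strength $e-1$ and disjoint supports, which completes the induction.

Taking $e=2$, no non-zero function supported on seven or fewer tuples is orthogonal to $\mathcal P$. Restriction from $\mathcal P$ to such a set is therefore onto. □

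**Proposition 3.3.** *There is a demand vector $w^0$ on $N_q$ such that every deterministic seven-point method, when run on $h_{w^0}$, evaluates at least*

$$q^{r-1}-1\ \ge\ \Big(\frac{n}{2r^2}\Big)^{(r-1)/2}-1$$

*tuples. A randomized method with success probability at least $2/3$ evaluates at least $\frac23q^{r-1}-1$ tuples on average. For some $\eta>0$ depending on the instance, both bounds also hold for methods that only return a tuple with $h(z)<\min h+\eta$.*

*Proof.* All mixed differences of

$$P(z)=(z_1+\dots+z_r-T)^2$$

equal 2. Let $w^0>0$ be given by proposition 3.1(ii). The minimizers of $h_{w^0}$ form the set $Z^0=\{z:\sum_jz_j=T\}$. Any choice of $z_1,\dots,z_k$ extends to exactly one point of $Z^0$, so $|Z^0|=q^{r-1}$.

For $z^*\in Z^0$ define

$$h^{z^*}(z)=h_{w^0}(z)-\eta\,[z=z^*].$$

Let $Y$ be a set of at most seven tuples. By propositions 3.2 and 3.1(i), there is a vector $\omega$, independent of $\eta$, such that $h^{z^*}=h_{w^0+\eta\omega}$ on $Y$. Since $w^0$ is strictly positive, $w^0+\eta\omega\ge0$ for small $\eta$. There are finitely many pairs $(Y,z^*)$, so a single $\eta>0$ makes all the functions $h^{z^*}$ 7-consistent.

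The only acceptable answer for $h^{z^*}$ is $z^*$. Moreover, the runs of a method on $h^{z^*}$ and on $h_{w^0}$ coincide until $z^*$ is evaluated. Hence the run on $h_{w^0}$ must evaluate or return $z^*$, and in the randomized case it must do so with probability at least $2/3$. Summing over $z^*\in Z^0$ gives both bounds, since only one tuple is returned. □

Some restriction on the methods is needed, and for this example seven cannot be replaced by eight. A third difference in three distinct coordinates involves eight tuples and vanishes for every function (3.1). So an 8-consistent function on $N_q$ lies in $\mathcal P$, and $O(n)$ evaluations determine it. The interpolated function must still be minimized, however, and section 5 shows that this task contains a clique problem.

## 4 Resolution of the attractiveness problem

In this section the network is arbitrary and $h$ is any 4-consistent function. Put $L=\lceil\log_2(n+1)\rceil$ and $B=\lceil\sqrt n\,\rceil$.

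An integer $\alpha$ *splits* the integer interval $[l,l']$ if $l<\alpha\le l'$. A node $v$ splits an interval of $Z_j$ if $\pi_j(v)$ does. To *cut at* $\alpha$ is to separate $\alpha-1$ from $\alpha$.

Repeated halving of an interval produces a binary tree of *canonical* intervals. The lower and upper halves of $J$ are denoted by $J^-$ and $J^+$. An integer splits at most one canonical interval of each depth, hence at most $L$ in all.

The first two coordinates of a tuple are written $s$ (the row) and $t$ (the column). For $u\in Z_3\times\dots\times Z_r$, let $h^u(s,t)=h(s,t,u)$. Section 4.1 maintains the minima of $h^u$ as $u$ moves. Section 4.2 divides the range of $u$ into $O(B^{r-2})$ cells, and section 4.3 solves each cell with about $B$ evaluations.

### 4.1 The first two facilities

Let $D(u,u')$ be the set of nodes $v$ such that $[u_j<\pi_j(v)]\ne[u'_j<\pi_j(v)]$ for some $j\ge3$.

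**Proposition 4.1.** *For a given $u$, a structure can be built with $O(nL)$ evaluations which returns a minimizer of $h^u$ on any rectangle of $Z_1\times Z_2$ with $O(L^2)$ evaluations. It can be converted into the structure for $u'$ with $O(|D(u,u')|L^2)$ evaluations.*

*Proof.* Let $J\subseteq Z_1$ be canonical, with $|J|>1$. By (M),

$$\min_{s\in J^+}h^u(s,t)-\min_{s\in J^-}h^u(s,t)=\min_{s'\in J^+}\max_{s\in J^-}\big(h^u(s',t)-h^u(s,t)\big)$$

is non-decreasing in $t$. Let the *switch* $\sigma(J)$ be the first $t$ at which it is non-negative, or $n_2+1$ if there is none. If $\sigma(J)$ does not split a column interval $K$, then $J^-\times K$ or $J^+\times K$ contains a minimizer over $J\times K$, and the position of $\sigma(J)$ shows which. Define $\sigma(K)$ symmetrically for canonical $K\subseteq Z_2$.

Call a pair $(J,K)$ of canonical intervals *critical* if $\sigma(J)$ splits $K$ and $\sigma(K)$ splits $J$. Each interval belongs to at most $L$ critical pairs. The structure stores all switches and one minimizer for each critical pair. The latter is indexed by $J$ and the depth of $K$.

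*Queries.* If a canonical pair is neither critical nor a single point, the switches allow one of its intervals to be replaced by a half. This includes the case where the other interval is a singleton, which nothing splits. After at most $2L$ such steps, and with no evaluation, a point or a critical pair is reached. An arbitrary rectangle is a union of $O(L^2)$ canonical pairs, and it suffices to compare their minimizers.

*Updates.* Call a canonical interval *affected* if a node of $D(u,u')$ splits it. There are at most $2|D(u,u')|L$ affected intervals. If $J$ is unaffected, (C) shows that all increments between rows of $J$ are unchanged, and so is $\sigma(J)$. The same holds for columns. If both $J$ and $K$ are unaffected, then $h^{u'}-h^u$ is constant on $J\times K$. Such a pair keeps its status and its minimizer.

First recompute the affected switches by binary search, treating smaller intervals first. A step of the search for $\sigma(J)$ compares the minimizers over $J^-\times\{t\}$ and $J^+\times\{t\}$. These are found from the switches of proper subintervals of $J$ alone. Column switches are treated in the same way.

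Next take the critical pairs with an affected member, in increasing order of $|J|+|K|$. For each one, compare the minimizers over $J^-\times K$ and $J^+\times K$. These queries visit only smaller pairs, which are already correct.

Each affected interval costs $O(L)$ evaluations. To build the structure initially, treat all $O(n)$ canonical intervals as affected. □

### 4.2 A partition for the other facilities

**Proposition 4.2.** *The set $Z_3\times\dots\times Z_r$ can be partitioned into $O(B^{r-2})$ boxes $Q=Q_3\times\dots\times Q_r$, called cells, with the following properties.*

*(i) In each cell, fewer than $B$ nodes split each $Q_j$, and no node splits two of the intervals $Q_3,\dots,Q_r$.*

*(ii) If $u^1,u^2,\dots$ are the upper corners of the cells in lexicographic order, then $\sum_i|D(u^i,u^{i+1})|=O(nB^{r-3})$.*

*Proof.* For each $j$, sort the nodes by $\pi_j$ and mark every $B$-th one. Given $Q_3,\dots,Q_{j-1}$, cut $Z_j$ at $\pi_j(v)$ for each marked node $v$, and for each node $v$ that splits one of $Q_3,\dots,Q_{j-1}$. The resulting intervals are the choices for $Q_j$.

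The nodes splitting $Q_j$ are consecutive in the sorted list and none is marked, so there are fewer than $B$ of them. None of them splits an earlier interval. This proves (i), and shows that there are $O(B)$ choices for each $Q_j$.

For (ii), fix $j$. The cells with the same $Q_3,\dots,Q_{j-1}$ form a run along which $u_j$ is non-decreasing. For a given $v$, the indicator $[u_j<\pi_j(v)]$ changes at most once within a run and at most once between consecutive runs. There are $O(B^{j-3})$ runs, and summing over $v$ and $j$ gives the bound. □

### 4.3 The problem in one cell

Fix a cell $Q$ with upper corner $u$, and let $V_j$ be the set of nodes that split $Q_j$. By (C) and proposition 4.2(i), increments within $Q_j$ do not depend on the coordinates $z_i\in Q_i$ with $i\geq 3$, $i\ne j$. Changing one coordinate at a time gives, for $(z_3,\dots,z_r)\in Q$,

$$h(s,t,z_3,\dots,z_r)=h^u(s,t)+\sum_{j=3}^r\big(h^{u|_jz_j}(s,t)-h^u(s,t)\big).\tag{4.1}$$

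The *grid* of a node set $V'$ is obtained by cutting $Z_1$ at $\pi_1(v)$ and $Z_2$ at $\pi_2(v)$, for all $v\in V'$. It divides $Z_1\times Z_2$ into rectangular *blocks*. Its *vertices* are the points $(\pi_1(v),\pi_2(v'))$, with $v,v'\in V'$, whose coordinates split $Z_1$ and $Z_2$ respectively. The *grid of the cell* is the grid of $V_3\cup\dots\cup V_r$.

**Proposition 4.3.** *With $O(BL^2)$ evaluations one can construct maps $\zeta_j:Z_1\times Z_2\to Q_j$, computable without further evaluations, and a set $\Gamma$ of $O(BL)$ vertices of the grid of the cell, such that*

$$\Phi(s,t)=h(s,t,\zeta_3(s,t),\dots,\zeta_r(s,t))$$

*has the following properties.*

*(i) $\Phi(s,t)$ is the minimum of $h(s,t,\cdot)$ over $Q$.*

*(ii) $\Phi-h^u$ is constant on each block of the grid of the cell.*

*(iii) The mixed difference of $\Phi$ is non-negative at every point outside $\Gamma$.*

*Proof.* Fix $j\ge3$. For a canonical subinterval $M$ of $Q_j$, let $V(M)$ be the set of nodes that split $M$. Then $\sum_M|V(M)|\le BL$. If $|M|>1$ then $V(M)\ne\emptyset$, because every level $1,\dots,n_j$ is a value of $\pi_j$.

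For $|M|>1$ define

$$U_M=\Big\{(s,t):\ \min_{c\in M^+}h^{u|_jc}(s,t)<\min_{c\in M^-}h^{u|_jc}(s,t)\Big\}.$$

By (M), this set is closed under decreasing $s$ or $t$. By (C), it is a union of blocks of the grid of $V(M)$.

For a singleton $M$, let $\zeta_M$ be its element. Otherwise let $\zeta_M=\zeta_{M^+}$ on $U_M$ and $\zeta_M=\zeta_{M^-}$ elsewhere. By induction, $\zeta_M(s,t)$ minimizes $h^{u|_jc}(s,t)$ over $c\in M$ and is constant on the blocks of the grid of $V(M)$.

Working from the leaves upwards, $U_M$ is found by one binary search in each row of blocks. This takes $O(|V(M)|L)$ evaluations. Put $\zeta_j=\zeta_{Q_j}$. Properties (i) and (ii) now follow from (4.1) and (C).

Let $\Gamma$ contain, for every $j$,

- the vertices $(\pi_1(v),\pi_2(v))$ with $v\in V_j$;
- for every $M$, the vertices $(\alpha,\beta)$ of the grid of $V(M)$ with $(\alpha-1,\beta-1)\in U_M$ and $(\alpha,\beta)\notin U_M$.

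Since $U_M$ is closed downwards, each diagonal of its grid carries at most one vertex of the second kind. There are fewer than $2|V(M)|$ diagonals, so $|\Gamma|=O(BL)$.

It remains to prove (iii). With the maps $\zeta_j$ now fixed, each inequality in (iii) involves four tuples. It is therefore enough to prove it with $h$ replaced by $h_w$, for an arbitrary $w\ge0$. Identity (4.1) holds for $h_w$, and by (2.2) its $j$-th summand at $z_j=\zeta_j(s,t)$ is

$$\Psi_j(s,t)=g_j(\zeta_j(s,t))-g_j(u_j)+\sum_{v\in V_j}\hat w(v)\,[\zeta_j(s,t)<\pi_j(v)]\,[s<\pi_1(v)]\,[t<\pi_2(v)],$$

where $\hat w(v)\in\{0,w(v)\}$ does not depend on $(s,t)$. The mixed differences of $h_w^u$ are non-negative by (M). So it suffices to show that the mixed difference of $\Psi_j$ vanishes at each $(\alpha,\beta)\notin\Gamma$.

Consider the window $\{\alpha-1,\alpha\}\times\{\beta-1,\beta\}$. Let $M$ be the smallest canonical interval containing the values of $\zeta_j$ on it. Then $\zeta_j=\zeta_M$ on the window. If $|M|>1$, the window meets both $U_M$ and its complement, so $(\alpha-1,\beta-1)\in U_M$ and $(\alpha,\beta)\notin U_M$. As $(\alpha,\beta)\notin\Gamma$, it is not a vertex of the grid of $V(M)$. If $|M|=1$, that grid has no vertices.

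By symmetry, suppose that $\alpha\ne\pi_1(v)$ for all $v\in V(M)$. For $t\in\{\beta-1,\beta\}$ the values $\zeta_j(\alpha-1,t)$ and $\zeta_j(\alpha,t)$ are then equal, say to $c_t\in M$. Hence

$$\Psi_j(\alpha-1,t)-\Psi_j(\alpha,t)=\sum_{v\in V_j:\ \pi_1(v)=\alpha}\hat w(v)\,[c_t<\pi_j(v)]\,[t<\pi_2(v)].$$

A node in this sum does not split $M$, so its first indicator is the same for both values of $t$. It also has $\pi_2(v)\ne\beta$, because $(\alpha,\beta)\notin\Gamma$, so its second indicator is the same too. The mixed difference of $\Psi_j$ is therefore zero. □

**Proposition 4.4.** *Given the structure of proposition 4.1 for $u$, a minimizer of $h$ over $Z_1\times Z_2\times Q$ can be found with $O(BL^5)$ evaluations.*

*Proof.* By proposition 4.3(i) it suffices to minimize $\Phi$. The grid of the cell divides $Z_1$ into $O(B)$ row bands and $Z_2$ into $O(B)$ column bands. By proposition 4.3(ii), one query to the structure gives a minimizer of $\Phi$ on any block, at a cost of $O(L^2)$ evaluations.

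Build a balanced binary tree whose leaves are the row bands. Regard each internal node as an interval $J\subseteq Z_1$ with children $J^-$ and $J^+$. For each such $J$, cut $Z_2$ at $\beta$ for all $(\alpha,\beta)\in\Gamma$ such that $\alpha$ splits $J$. This divides $Z_2$ into *strips*, each a union of column bands. A point of $\Gamma$ is used by at most $L$ tree nodes, so there are $O(BL^2)$ strips in total.

Let $K$ be a strip of $J$. By proposition 4.3(iii), all mixed differences of $\Phi$ inside $J\times K$ are non-negative. Take column bands $C<C'$ in $K$, a minimizer $(s,t)$ over $J^-\times C$ and a minimizer $(s',t')$ over $J^+\times C'$. Summing mixed differences gives

$$\Phi(s,t)+\Phi(s',t')\ \ge\ \Phi(s,t')+\Phi(s',t)\ \ge\ \min_{J^-\times C'}\Phi+\min_{J^+\times C}\Phi .$$

Thus $\min_{J^+\times C}\Phi-\min_{J^-\times C}\Phi$ is non-decreasing as $C$ moves through the strip. Within a strip, the better child of $J$ changes at most once.

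Locate these changes by binary search, treating the tree from the leaves upwards. To minimize over $J^\pm\times C$, follow the changes already stored down to a single row band, and query the resulting block. Each strip costs $O(L)$ queries, so the total is $O(BL^2\cdot L\cdot L^2)$ evaluations.

Finally, descend from the root once for every column band and keep the best result. □

### 4.4 The algorithm

**Step 0.** Sort the nodes by each $\pi_j$. Build the structure of proposition 4.1 for the upper corner of the first cell.

**Step 1.** For each cell $Q$, in lexicographic order:

(i) convert the structure to the upper corner of $Q$;

(ii) construct $\zeta_3,\dots,\zeta_r$ and $\Gamma$;

(iii) minimize $h$ over $Z_1\times Z_2\times Q$ as in proposition 4.4.

**Step 2.** Return the best tuple found.

**Proposition 4.5.** *Under assumptions 2.1 and 2.2, this algorithm is a deterministic four-point method which uses $O(n^{(r-1)/2}\log^5n)$ evaluations. Given the demands, it solves the binary attractiveness problem, in the sense of proposition 2.1, in $O(n^{(r-1)/2}\log^{r+5}n)$ time.*

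*Proof.* The cells cover $Z_3\times\dots\times Z_r$, and the preceding proofs assumed only that $h$ is 4-consistent. So the algorithm is a four-point method. By propositions 4.1 to 4.4, the number of evaluations is

$$O(nL)+O(nB^{r-3}L^2)+O(B^{r-2})\cdot O(BL^5)=O(n^{(r-1)/2}L^5).$$

The sets $V_j$ and $D(u,u')$ are read from the sorted lists. The other operations are sorting, binary searches and descents in trees of depth at most $L$ with a binary search at each level. Together they take at most $O(L^2)$ times the evaluation bound.

Evaluating $h_w$ amounts to summing the weights of the points $(\pi_1(v),\dots,\pi_r(v))$ that lie in an orthant. A range tree does this in $O(L^r)$ time after $O(nL^r)$ preprocessing (Bentley (1980)). The time bound follows. □

A four-point method is also a seven-point method. Propositions 3.3 and 4.5 therefore show that the worst-case number of evaluations for seven-point methods is $n^{(r-1)/2}$, up to a factor $O(\log^5n)$.

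## 5 Unrestricted algorithms

An algorithm that reads the demands directly is not covered by proposition 3.3. The same networks still give information about it.

In the minimum-weight $k$-clique problem, integers $c_{ij}(\alpha,\beta)\in[0,\bar c\,]$ are given for $1\le i<j\le k$ and $0\le\alpha,\beta<q$. The aim is to minimize $\sum_{i<j}c_{ij}(z_i,z_j)$. Exhaustive search takes $O(q^k)$ time.

**Proposition 5.1.** *Let $r\ge4$ and $\kappa\ge1$. Suppose that a minimizer of $h_w$ can be found in $O(n^\kappa)$ time on the networks $N_q$ with $F(a)=a$. Then the minimum-weight $(r-1)$-clique problem can be solved in $O(q^{2\kappa})$ time.*

*Proof.* Put $k=r-1$, $\Lambda=k^2\bar c+1$ and

$$P(z)=\sum_{i<j\le k}c_{ij}(z_i,z_j)+\Lambda\,(z_1+\dots+z_r-T)^2 .$$

Every mixed difference of $P$ is at least $2\Lambda-2\bar c>0$. Proposition 3.1(ii) gives demands for which $h_w$ and $P$ have the same minimizers. They can be taken to be rational numbers with $O(\log(q+\bar c))$ bits, and are computed in $O(q^2)$ operations.

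Outside $Z^0$ one has $P\ge\Lambda$, which exceeds every clique weight. On $Z^0$, the function $P$ is the weight of the clique $(z_1,\dots,z_k)$, and every clique occurs. So a minimizer of $h_w$ gives a minimum-weight clique. Since $n=O(q^2)$, the result follows. □

With weights 0 and 1, this covers the detection of a $k$-clique. It is conjectured that detection takes $q^{k-o(1)}$ time for combinatorial algorithms, an informal term for those that avoid the algebraic techniques of fast matrix multiplication (see Chan (2010)). Under that conjecture, the exponent $(r-1)/2$ is also optimal for the running time of combinatorial algorithms.

No such claim is made for algebraic algorithms. Alman and Vassilevska Williams (2026) recently lowered the exponent of minimum-weight $k$-clique slightly below $k$, so proposition 5.1 leaves room for an algebraic improvement.

## 6 Conclusions

For binary preferences, given locations and fixed $r\ge3$, the exponent $r$ in the enumeration bound of Suárez-Vega et al. (2004) can be lowered to $(r-1)/2$. No seven-point method can lower it further. The lower bound holds with a single existing facility, a common linear distance function and any continuous, strictly increasing cost, including the concave cost used in their experiments.

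For three facilities, the running time is near-linear once the distances are known. The algorithm can replace the attractiveness subroutine in any discrete location search with binary preferences. It has not been implemented, and its logarithmic factors have not been optimized.

Three questions remain open. The first is the true exponent for algebraic algorithms when $r\ge4$. The second is the exponent on planar networks, since the networks $N_q$ are not planar for large $r$. The third is whether a similar saving is possible under partially binary preferences, where no finite list of candidate levels like that of proposition 2.1 is available.
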